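\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dt}{\Delta t}
\newcommand{\bga}{\bar{\gamma}}
\newcommand{\bdel}{\bar{\delta}}
\newcommand{\hjb}{\mathbf{HJB}}
\newcommand{\vv}{\mathbf{V}}
\newcommand{\fp}{\mathbf{FP}}
\newcommand{\br}{\mathbf{BR}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{\Alph{ass}}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

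\title[A short proof of mesh-independence]{A short proof of mesh-independence for second-order potential mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Liu and Pfeiffer showed that the Generalized Frank-Wolfe algorithm, applied to the theta-scheme for a convex potential mean field game, converges at a sublinear or a linear rate, depending on the stepsizes, with constants that do not depend on the mesh. We give a short proof of both results. The required estimates for the discrete Fokker-Planck equation come from a single elementary inequality for one step of the heat scheme, and no regularity of the value function is used. The argument also removes the semi-concavity and separability assumptions of the original theorem.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and contributions}

The subject of this note is the number of iterations needed to solve a discretized mean field game (MFG). Such games go back to \cite{LL} and \cite{HMC}, and model the equilibria of a large population of interacting agents. We work on $Q=[0,1]\times\Td$ with the second-order system
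\begin{equation}\label{eq:mfg}\tag{MFG}
\left\{\begin{array}{ll}
\text{(i)} & -\partial_t u-\sigma\Delta u+H^c(t,x,\nabla u)=f^c(t,x,m(t)),\\
\text{(ii)} & v=-H^c_p(t,x,\nabla u),\\
\text{(iii)} & \partial_t m-\sigma\Delta m+\operatorname{div}(vm)=0,\\
\text{(iv)} & m(0)=m_0^c,\quad u(1)=g^c,
\end{array}\right.
\end{equation}
where $\sigma>0$ and $H^c(t,x,p)=\sup_{v\in\R^d}\{-p\cdot v-\ell^c(t,x,v)\}$.

Implicit finite-difference schemes for \eqref{eq:mfg} were developed in \cite{AC,ACC}. We consider the theta-scheme of Bonnans, Liu and Pfeiffer \cite{BLP}, in which only a fraction $\theta$ of the diffusion is implicit. When $f^c$ is the derivative of a convex potential, the game is a convex minimization problem, to which the Generalized Frank-Wolfe (GFW) algorithm \cite{BLM} applies. Each iteration averages the current guess with the best response to it, as in fictitious play \cite{CH}. Lavigne and Pfeiffer \cite{LaP}, building on Kunisch and Walter \cite{KW}, obtained sublinear and linear rates for the continuous game. Liu and Pfeiffer \cite[Thms.~4.5 and 4.9]{LP} then proved that, for the theta-scheme, the optimality gap $\gamma_k$ at iteration $k$ satisfies
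\[
\gamma_k\le C/k \quad\text{for the stepsizes } 2/(k+2),
\qquad
\gamma_k\le Cc^k \quad\text{for a line-search rule},
\]
with $C>0$ and $c\in(0,1)$ independent of the steps $\dt$ and $h$. More recently, Nakamura and Saito treated local couplings and quadratic Hamiltonians through the Cole-Hopf transform, in the continuous setting \cite{NS1} and for a different scheme with predefined stepsizes \cite{NS2}. We know of no other proof of the two theorems of \cite{LP}.

The hard part of \cite{LP} is an $L^\infty$ bound on the discrete densities. It is reached in \cite[Sec.~4.4]{LP} through eight lemmas, which show that the discrete value function is Lipschitz and semi-concave and deduce a one-sided bound on the divergence of the feedback. This requires semi-concave data and a running cost that is separable in the control. A separate energy estimate, based on \cite{BLP}, requires $\theta>1/2$.

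We replace both arguments by one inequality. Let $P$ be one step of the scheme for the heat equation, let $D$ be the discrete gradient that appears in the Hamiltonian, and let $\kappa=(1-\theta)\sigma$. Then, pointwise,
\begin{equation}\label{eq:key}
(P\phi)^2+2\kappa\dt\,|D\phi|^2\le P(\phi^2).
\end{equation}
This only says that the variance of a function over a stencil controls its centered differences. Summed over the grid, \eqref{eq:key} gives the energy estimate. Iterated in time, it gives the $L^\infty$ bound for \emph{every} bounded control, so that the regularity of the optimal feedback plays no role.

In this way we recover both theorems of \cite{LP}, with three improvements. Semi-concavity and separability are not assumed. The rates hold for all $\theta\in[0,1)$. In the sublinear case, the distance to the discrete solution is $O(k^{-1/2})$ instead of $O(k^{-1/2}h^{-d/4})$. The analysis of the algorithm is self-contained. As in \cite{LP}, the discretization error of the scheme is quoted from \cite{BLP}; it enters only in a final triangle inequality, to compare the iterates with the solution of \eqref{eq:mfg}.

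The tools are not new. Sections \ref{sec:dmfg} and \ref{sec:gfw} condense the optimization argument of \cite{KW,LaP,LP}. The iterated form of \eqref{eq:key} is a discrete-time version of the reverse Poincar\'e inequality of Bakry and Ledoux, see \cite[Sec.~4.7]{BGL} and, for graphs, \cite[Sec.~4.1]{KKRT}. Estimating densities by Duhamel's formula is classical, and is done for Euler schemes with bounded drift in \cite{HRZ}. Our contribution is to observe that the theta-scheme satisfies \eqref{eq:key}, and that this suffices for mesh-independence.

Section \ref{sec:dmfg} presents the discrete game. Section \ref{sec:gfw} reduces the convergence of the algorithm to one stability inequality. Section \ref{sec:mesh} states the main results and derives that inequality from \eqref{eq:key}. A reader who knows \cite{LP} will find the new argument in Subsection \ref{subsec:stab}.

\subsection{Notation}

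Let $\dt=1/T$ and $h=1/N$, with $T$ and $N$ positive integers. We set $\cT=\{0,\dots,T-1\}$ and $S=(h\mathbb{Z}/\mathbb{Z})^d$. A function on $S$ is identified with the function on $\Td$ that takes the same value on each cell $x+[-h/2,h/2)^d$. We write $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\Td)$ and $\|\cdot\|_p$ for the norm of $L^p(\Td)$. Thus
\[
\langle\phi,\psi\rangle=h^d\sum_{x\in S}\phi(x)\cdot\psi(x)
\qquad\text{and}\qquad
\|\phi\|_1\le\|\phi\|_2 .
\]
For time-dependent functions, $\|m\|_{\infty,p}=\max_t\|m(t)\|_p$. We denote by $\cD$ the set of probability densities in $L^2(\Td)$, and by $\cP$ the set of sequences $(m(0),\dots,m(T))$ of grid functions lying in $\cD$. The centered difference operators are $\nabla_h=(\partial_1,\dots,\partial_d)$ and $\Delta_h$, where
\[
\partial_i\phi(x)=\frac{\phi(x+he_i)-\phi(x-he_i)}{2h},
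\qquad
\Delta_h\phi(x)=\sum_{i=1}^d\frac{\phi(x+he_i)-2\phi(x)+\phi(x-he_i)}{h^2}.
\]
A linear operator $\Pi$ on grid functions is \emph{Markov} if it preserves nonnegativity and $\Pi1=1$. It then satisfies $\|\Pi\phi\|_\infty\le\|\phi\|_\infty$ and Jensen's inequality $|\Pi\phi|^2\le\Pi(|\phi|^2)$, for scalar or vector-valued $\phi$. Its adjoint $\Pi^*$ preserves probability densities.

\section{The discrete potential mean field game}\label{sec:dmfg}

\subsection{Problem formulation}

We fix $\theta\in[0,1)$ and a control bound $M>0$, and we set $\kappa=(1-\theta)\sigma$. Throughout the note, the steps satisfy
\begin{equation}\label{eq:cfl}\tag{CFL}
2d\kappa\dt\le h^2,\qquad Mh\le2\kappa,
\end{equation}
and the data $\ell^c\colon Q\times\R^d\to\R$, $f^c\colon Q\times\cD\to\R$, $g^c\colon\Td\to\R$ and $m_0^c\in\cD$ satisfy the following.

\begin{ass}\label{ass:A}
There are constants $L>0$ and $\alpha>0$ with the properties below.
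\begin{enumerate}
\item \emph{Regularity.} The density $m_0^c$ is bounded. The coupling $f^c(t,x,m)$ is $L$-Lipschitz in $x$, and $L$-Lipschitz in $m$ for the norm $\|\cdot\|_2$.
\item \emph{Strong convexity.} Each $\ell^c(t,x,\cdot)$ is $\mathcal{C}^1$, and $\ell^c(t,x,\cdot)-\frac\alpha2|\cdot|^2$ is convex.
\item \emph{Monotonicity.} We have $\langle f^c(t,\cdot,m')-f^c(t,\cdot,m),m'-m\rangle\ge0$ for all $m,m'\in\cD$.
\item \emph{Potential.} There is a function $F^c\colon[0,1]\times\cD\to\R$ such that, for all $m,m'\in\cD$,
\[
F^c(t,m')-F^c(t,m)=\int_0^1\big\langle f^c(t,\cdot,m+s(m'-m)),\,m'-m\big\rangle\,ds .
\]
\end{enumerate}
\end{ass}

On the grid we put $\ell(t,x,\omega)=\ell^c(t\dt,x,\omega)$ and $g=g^c$. We let $m_0$ and $f(t,m)$ be the grid functions given by the cell averages of $m_0^c$ and $f^c(t\dt,\cdot,m)$. The scheme is built from the operators
\[
A=I+\kappa\dt\,\Delta_h,\qquad B=(I-\theta\sigma\dt\,\Delta_h)^{-1},\qquad P=AB,\qquad D=\nabla_hB .
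\]

\begin{lem}\label{lm:markov}
The operator $B$ is well defined, and $A$, $B$ and $P$ are Markov. So is the operator $P_v\phi=P\phi+\dt\,v\cdot D\phi$, for every $v\colon S\to\R^d$ with $|v|\le M$.
\end{lem}

\begin{proof}
If $\psi-\theta\sigma\dt\,\Delta_h\psi=\phi$, then evaluating at a minimum and at a maximum of $\psi$ gives $\min\phi\le\psi\le\max\phi$. Hence $B$ exists and is Markov. Let $\rho=\kappa\dt/h^2$. At a point $x$, the operator $A+\dt\,v\cdot\nabla_h$ gives weight $1-2d\rho$ to $x$ and weights $\rho\pm\dt\,v_i(x)/(2h)$ to $x\pm he_i$. These sum to $1$ and are nonnegative by \eqref{eq:cfl}. So this operator is Markov, as is its product $P_v$ with $B$. The choice $v=0$ gives $A$ and $P$.
\end{proof}

Since translations of the grid commute, so do $A$, $B$ and the $\partial_i$. The first two are symmetric and the $\partial_i$ are antisymmetric. Therefore $P^*=P$ and $D^*\xi=-\sum_iD_i\xi_i$, where $D_i=\partial_iB$.

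A \emph{control} is a map $v\colon\cT\times S\to\R^d$ with $|v|\le M$. The theta-scheme is the system
\begin{equation}\label{eq:scheme}\tag{Theta-mfg}
u=\hjb(m),\qquad v=\vv(u),\qquad m=\fp(v),
\end{equation}
whose three mappings are the following.
\begin{itemize}
\item For $m\in\cP$, the function $u=\hjb(m)$ is given by $u(T)=g$ and, for $t\in\cT$,
\begin{equation}\label{eq:hjb}
u(t)=Pu(t+1)+\dt\,f(t,m(t))+\dt\min_{|\omega|\le M}\big\{\ell(t,\cdot,\omega)+\omega\cdot Du(t+1)\big\}.
\end{equation}
\item The control $\vv(u)$ is the unique pointwise minimizer in \eqref{eq:hjb}.
\item For a control $v$, the curve $m=\fp(v)$ is given by $m(0)=m_0$ and, for $t\in\cT$,
\begin{equation}\label{eq:fp}
m(t+1)=P_{v(t)}^*m(t)=Pm(t)+\dt\,D^*\big(m(t)v(t)\big).
\end{equation}
It belongs to $\cP$ by Lemma \ref{lm:markov}.
\end{itemize}
This is the scheme of \cite[Sec.~4.1]{LP} after elimination of the half step $u(t+1/2)=Bu(t+1)$.

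\begin{lem}\label{lm:hjb}
For all $m,m'\in\cP$, we have $\|\hjb(m)-\hjb(m')\|_{\infty,\infty}\le L\|m-m'\|_{\infty,2}$.
\end{lem}

\begin{proof}
Call the two value functions $u$ and $u'$. Using $v'=\vv(u')$ as a competitor in the equation for $u$, we get $(u-u')(t)\le P_{v'(t)}(u-u')(t+1)+\dt\,L\|m-m'\|_{\infty,2}$. Backward induction bounds $u-u'$ from above, and the other bound follows by symmetry.
\end{proof}

\subsection{Potential formulation}

Let $\cA$ be the set of pairs $z=(m,w)$ with $m=\fp(v)$ and $w=mv$ for some control $v$. Equivalently, $\cA$ is defined by the constraints
\[
m(0)=m_0,\qquad m(t+1)=Pm(t)+\dt\,D^*w(t),\qquad|w(t)|\le Mm(t)\qquad(t\in\cT),
\]
as one sees by taking $v=w/m$ where $m>0$ and $v=0$ elsewhere. So $\cA$ is nonempty, convex and compact. For $z=(m,mv)\in\cA$ and $m'\in\cP$, we define the cost $J$ and its partial linearization $J_{m'}$ by
\begin{gather*}
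J(z)=\Lambda(z)+\dt\sum_{t\in\cT}F^c(t\dt,m(t)),\qquad
J_{m'}(z)=\Lambda(z)+\dt\sum_{t\in\cT}\langle f(t,m'(t)),m(t)\rangle,\\
\text{where}\quad\Lambda(z)=\dt\sum_{t\in\cT}\langle\ell(t,\cdot,v(t)),m(t)\rangle+\langle g,m(T)\rangle .
\end{gather*}
The perspective function $(m,w)\mapsto m\,\ell(t,x,w/m)$, set to $0$ at the origin, is convex and continuous on the cone $\{|w|\le Mm\}$. Hence $\Lambda$ and $J_{m'}$ are convex and continuous on $\cA$. The next lemma shows in particular that $J$ is continuous.

\begin{lem}\label{lm:taylor}
For all $z=(m,w)$ and $z'=(m',w')$ in $\cA$,
\[
0\le J(z')-J(z)-\big(J_m(z')-J_m(z)\big)\le\tfrac L2\|m'-m\|_{\infty,2}^2 .
\]
\end{lem}

\begin{proof}
Let $\mu=m'-m$. As $\mu(t)$ is constant on cells, the middle expression equals
\[
\dt\sum_{t\in\cT}\int_0^1\big\langle f^c(t\dt,\cdot,m(t)+s\mu(t))-f^c(t\dt,\cdot,m(t)),\,\mu(t)\big\rangle\,ds .
\]
The integrand is nonnegative by monotonicity, and at most $sL\|\mu(t)\|_2\|\mu(t)\|_1\le sL\|\mu(t)\|_2^2$.
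\end{proof}

The \emph{best response} to $m'\in\cP$ is $\br(m')=(\bar m,\bar m\bar v)\in\cA$, where $\bar v=\vv(\hjb(m'))$ and $\bar m=\fp(\bar v)$. For any two controls $v$ and $\bar v$, we set
\[
\cE(v,\bar v)=\frac\alpha2\,\dt\sum_{t\in\cT}\big\langle m(t),|v(t)-\bar v(t)|^2\big\rangle,\qquad\text{where } m=\fp(v).
\]
The following inequality appears in \cite{BLP,LP}. Its proof is the usual verification argument.

\begin{lem}\label{lm:verif}
Let $m'\in\cP$, and let $\bar v$ be the control defining $\bar z=\br(m')$. Then $J_{m'}(z)-J_{m'}(\bar z)\ge\cE(v,\bar v)$ for all $z=(m,mv)\in\cA$.
\end{lem}

\begin{proof}
Let $u=\hjb(m')$. The function minimized in \eqref{eq:hjb} is $\alpha$-strongly convex, so
\[
u(t)+\tfrac\alpha2\dt\,|v(t)-\bar v(t)|^2\le P_{v(t)}u(t+1)+\dt\big(\ell(t,\cdot,v(t))+f(t,m'(t))\big),
\]
with equality if $v=\bar v$. Take the scalar product with $m(t)$ and sum over $t\in\cT$. By \eqref{eq:fp}, the terms $\langle m(t),u(t)\rangle$ telescope. What remains is $\langle m_0,u(0)\rangle+\cE(v,\bar v)\le J_{m'}(z)$, with equality if $v=\bar v$.
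\end{proof}

\section{The Generalized Frank-Wolfe algorithm}\label{sec:gfw}

\subsection{Algorithm and convergence results}

We study Algorithm \ref{alg}, which is \cite[Alg.~2]{LP}.

\medskip
\begin{algorithm}[H]
Take any $m^0\in\cP$ and set $z^1=(m^1,w^1)=\br(m^0)$\;
\For{$k=1,2,\dots$}{
Compute $\bar z^k=\br(m^k)$ and pick $\lambda_k\in[0,1]$\;
Set $z^{k+1}=(m^{k+1},w^{k+1})=(1-\lambda_k)z^k+\lambda_k\bar z^k$\;
}
\caption{GFW algorithm for the theta-scheme}\label{alg}
\end{algorithm}
\medskip

By convexity, $z^k\in\cA$ for all $k\ge1$. We write $u^k=\hjb(m^k)$ and $\gamma_k=J(z^k)-\min_\cA J$. For $z=(m,w)\in\cA$, with best response $\bar z=(\bar m,\bar w)=\br(m)$, we set
\[
\bga(z)=J_m(z)-J_m(\bar z),\qquad\bdel(z)=\|m-\bar m\|_{\infty,2}^2 .
\]
The line-search rule of \cite{LP} is
\begin{equation}\label{eq:rule}
\lambda_k=\min\Big\{\frac{\bga(z^k)}{L\,\bdel(z^k)},\,1\Big\},\qquad\text{with }\lambda_k=1\text{ if }\bdel(z^k)=0 .
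\end{equation}

The convergence of the algorithm is governed by a single constant $K>0$ such that
\begin{equation}\label{eq:S}\tag{S}
\|\fp(v)-\fp(\bar v)\|_{\infty,2}^2\le K\,\cE(v,\bar v)\qquad\text{for all controls $v$ and $\bar v$.}
\end{equation}
Such a constant will be given in Section \ref{sec:mesh}. We associate with it
\begin{equation}\label{eq:constants}
C=L\max\big\{3\sqrt d,\;4\alpha M^2K\big\},\qquad c=\max\Big\{1-\frac1{2KL},\;\frac12\Big\}.
\end{equation}

\begin{prop}\label{prop:rates}
Suppose that \eqref{eq:S} holds. Then \eqref{eq:scheme} has exactly one solution $(u_h,v_h,m_h)$, and $z_h=(m_h,m_hv_h)$ minimizes $J$ over $\cA$. For any stepsizes and all $k\ge1$,
\begin{equation}\label{eq:dist}
\|u^k-u_h\|_{\infty,\infty}+\|m^k-m_h\|_{\infty,2}\le(1+L)\sqrt{K\gamma_k}.
\end{equation}
Moreover:
\begin{enumerate}
\item \emph{Sublinear rate.} The stepsizes $\lambda_k=2/(k+2)$ give $\gamma_k\le C/(k+2)$ for all $k\ge1$.
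\item \emph{Linear rate.} The stepsizes \eqref{eq:rule} give $\gamma_k\le Cc^k$ for all $k\ge1$.
\end{enumerate}
\end{prop}

\subsection{Convergence analysis}

\begin{lem}\label{lm:step}
Suppose that \eqref{eq:S} holds. For $z=(m,w)\in\cA$, $\bar z=\br(m)$ and $\lambda\in[0,1]$,
\begin{gather}
J(z)-\min_\cA J\le\bga(z),\qquad\bdel(z)\le K\min\{\bga(z),\,2\alpha M^2\},\label{eq:gaps}\\
J\big((1-\lambda)z+\lambda\bar z\big)\le J(z)-\lambda\bga(z)+\tfrac L2\lambda^2\bdel(z).\label{eq:descent}
\end{gather}
\end{lem}

\begin{proof}
By Lemmas \ref{lm:taylor} and \ref{lm:verif}, $J(z)-J(z')\le J_m(z)-J_m(z')\le\bga(z)$ for all $z'\in\cA$. Let $v$ and $\bar v$ be controls defining $z$ and $\bar z$. Then $\cE(v,\bar v)\le\bga(z)$ by Lemma \ref{lm:verif}, and $\cE(v,\bar v)\le2\alpha M^2$ because $|v-\bar v|\le2M$. So \eqref{eq:S} gives the bound on $\bdel(z)$. Finally, \eqref{eq:descent} follows from the upper bound in Lemma \ref{lm:taylor} and the convexity of $J_m$.
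\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rates}]
\textbf{Step 1: the discrete solution.} Let $z=(m,w)$ minimize $J$ over the compact set $\cA$. Letting $\lambda\downarrow0$ in \eqref{eq:descent} gives $\bga(z)\le0$, hence $\bdel(z)=0$ by \eqref{eq:gaps}. Thus $m$ is a fixed point of $\fp\circ\vv\circ\hjb$, and a solution exists. For any solution we have $z_h=\br(m_h)$. By Lemmas \ref{lm:taylor} and \ref{lm:verif} and by \eqref{eq:S}, every $z=(m,mv)\in\cA$ then satisfies
\[
J(z)-J(z_h)\ge J_{m_h}(z)-J_{m_h}(z_h)\ge\cE(v,v_h)\ge K^{-1}\|m-m_h\|_{\infty,2}^2 .
\]
So every solution minimizes $J$, and all solutions have the same $m_h$, hence the same $u_h$ and $v_h$. Taking $z=z^k$ and using Lemma \ref{lm:hjb}, we obtain \eqref{eq:dist}.

\textbf{Step 2: the first iterate.} Since $J_{m^0}(z^1)\le J_{m^0}(z_h)$, Lemma \ref{lm:taylor} gives
\[
\gamma_1\le J_{m^1}(z^1)-J_{m^1}(z_h)\le\dt\sum_{t\in\cT}\big\langle f(t,m^1(t))-f(t,m^0(t)),\,m^1(t)-m_h(t)\big\rangle\le\sqrt d\,L\le\frac C3 .
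\]
Here we used that $m^1(t)$ and $m_h(t)$ are probability densities, and that each $f(t,m)$ has oscillation at most $L\operatorname{diam}(\Td)=L\sqrt d/2$.

\textbf{Step 3: sublinear case.} Lemma \ref{lm:step} gives $\gamma_{k+1}\le(1-\lambda_k)\gamma_k+C\lambda_k^2/4$. If $\gamma_k\le C/(k+2)$, which is true for $k=1$, then $\gamma_{k+1}\le C(k+1)/(k+2)^2\le C/(k+3)$. This is the standard Frank-Wolfe induction \cite{Jaggi}.

\textbf{Step 4: linear case.} By \eqref{eq:rule} and \eqref{eq:gaps}, $L\lambda_k\bdel(z^k)\le\bga(z^k)$ and $\lambda_k\ge\min\{1/(KL),1\}$. Lemma \ref{lm:step} then gives
\[
\gamma_{k+1}\le\gamma_k-\tfrac12\lambda_k\bga(z^k)\le\big(1-\tfrac12\lambda_k\big)\gamma_k\le c\,\gamma_k .
\]
As $\gamma_1\le C/3\le Cc$, the proof is complete.
\end{proof}

\section{Mesh-independent convergence}\label{sec:mesh}

\subsection{Discretization error and main results}

The next assumption serves only to compare the iterates with the solution of \eqref{eq:mfg}.

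\begin{ass}\label{ass:B}
\begin{enumerate}
\item The cost $\ell^c$ is $L_\ell$-Lipschitz in $t$ and in $x$, its gradient $\ell^c_v$ is $L_\ell$-Lipschitz in $t$, $f^c$ is $L$-Lipschitz in $t$, and $g^c$ is $L_g$-Lipschitz.
\item We have $\theta\in(1/2,1)$ and $M=\alpha^{-1}\big(2\max_Q|\ell^c_v(\cdot,\cdot,0)|+\sqrt d\,(L_\ell+L+L_g)\big)$.
\item System \eqref{eq:mfg} has a unique solution $(u^*,v^*,m^*)$. For some $r\in(0,1)$, $u^*$ and $m^*$ lie in $\mathcal{C}^{1+r/2,2+r}(Q)$, and $v^*$ lies in $\mathcal{C}^r(Q)\cap L^\infty([0,1];\mathcal{C}^{1+r}(\Td))$.
\end{enumerate}
\end{ass}

Let $u_h^*(t)$ be the restriction of $u^*(t\dt,\cdot)$ to $S$, and let $m_h^*(t)$ consist of the cell averages of $m^*(t\dt,\cdot)$.

\begin{thm}[{\cite[Thm.~2.10]{BLP}}]\label{thm:BLP}
Under Assumptions \ref{ass:A} and \ref{ass:B} and condition \eqref{eq:cfl}, we have $\|u_h-u_h^*\|_{\infty,\infty}+\|m_h-m_h^*\|_{\infty,1}\le C^*h^r$, where $C^*$ does not depend on $\dt$ or $h$.
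\end{thm}

In \cite{BLP} the minimum in \eqref{eq:hjb} is taken over $\R^d$. The resulting solution satisfies $|v_h|\le M$ by \cite[Thm.~4.4]{BLP}, so it also solves \eqref{eq:scheme}.

We now set
\begin{equation}\label{eq:K}
K=\frac{4\|m_0^c\|_\infty}{\alpha\kappa}\exp\Big(\frac{(1+2\pi d^2)M^2}{\kappa}\Big),
\end{equation}
we define $C$ and $c$ by \eqref{eq:constants}, and we put $\bar C=(1+L)\sqrt{KC}$. \emph{None of these constants depends on $\dt$, on $h$ or on the initial guess $m^0$.} The errors to be estimated are
\[
\varepsilon_k=\|u^k-u_h\|_{\infty,\infty}+\|m^k-m_h\|_{\infty,1},\qquad
\varepsilon_k^*=\|u^k-u_h^*\|_{\infty,\infty}+\|m^k-m_h^*\|_{\infty,1}.
\]

\begin{thm}[Sublinear rate]\label{thm:sub}
Suppose that Assumption \ref{ass:A} and \eqref{eq:cfl} hold, and run Algorithm \ref{alg} with $\lambda_k=2/(k+2)$. Then, for all $k\ge1$,
\[
\gamma_k\le C/k\qquad\text{and}\qquad\varepsilon_k\le\bar C/\sqrt k .
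\]
If Assumption \ref{ass:B} also holds, then $\varepsilon_k^*\le C^*h^r+\bar C/\sqrt k$. This is at most $(C^*+\bar C)h^r$ once $k\ge h^{-2r}$.
\end{thm}

\begin{thm}[Linear rate]\label{thm:lin}
Suppose that Assumption \ref{ass:A} and \eqref{eq:cfl} hold, and run Algorithm \ref{alg} with the rule \eqref{eq:rule}. Then, for all $k\ge1$,
\[
\gamma_k\le Cc^k\qquad\text{and}\qquad\varepsilon_k\le\bar Cc^{k/2}.
\]
If Assumption \ref{ass:B} also holds, then $\varepsilon_k^*\le C^*h^r+\bar Cc^{k/2}$. This is at most $(C^*+\bar C)h^r$ once $k\ge2r\log h/\log c$.
\end{thm}

\begin{rem}
These statements contain \cite[Thms.~4.5 and 4.9]{LP}. The hypotheses made there imply Assumptions \ref{ass:A} and \ref{ass:B}; in particular $m_0^c=m^*(0)$ is bounded. That article works with the cell masses $h^dm$ and with unweighted $\ell^p$ norms. The costs are the same, $\|h^dm\|_{\ell^1}=\|m\|_1$, and its stepsize rule involves $Lh^{-d}\|h^d(m-\bar m)\|_{\ell^2}^2=L\|m-\bar m\|_2^2$. So the iterates, the gaps and the errors coincide with ours.
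\end{rem}

\subsection{Estimates for the discrete Fokker-Planck equation}\label{subsec:stab}

We first prove \eqref{eq:key}, which is the case $n=1$ of the next lemma.

\begin{lem}[Variance inequality]\label{lm:var}
For every $\phi\colon S\to\R$ and every $n\ge1$, we have, pointwise,
\begin{equation}\label{eq:var}
(P^n\phi)^2+2\kappa n\dt\,|DP^{n-1}\phi|^2\le P^n(\phi^2).
\end{equation}
\end{lem}

\begin{proof}
Fix $x\in S$, and let $\psi=B\phi$ and $a=A\psi(x)=P\phi(x)$. By Jensen's inequality, $P(\phi^2)\ge A(\psi^2)$. The Markov operator $A$ gives weight $\kappa\dt/h^2$ to each $x\pm he_i$, and $p^2+q^2\ge(p-q)^2/2$ for real $p$ and $q$. Hence
\begin{align*}
P(\phi^2)(x)-a^2\ge A\big((\psi-a)^2\big)(x)
&\ge\frac{\kappa\dt}{h^2}\sum_{i=1}^d\Big[(\psi(x+he_i)-a)^2+(\psi(x-he_i)-a)^2\Big]\\
&\ge2\kappa\dt\,|\nabla_h\psi(x)|^2 ,
\end{align*}
which is \eqref{eq:key}. To pass from $n$ to $n+1$, apply $P$ to \eqref{eq:var}. For the first term, use \eqref{eq:key} with $P^n\phi$ in place of $\phi$. For the second, Jensen's inequality and $PD=DP$ give $P(|DP^{n-1}\phi|^2)\ge|DP^n\phi|^2$.
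\end{proof}

\begin{lem}[Energy estimate]\label{lm:energy}
For all $\mu\colon S\to\R$ and $\xi\colon S\to\R^d$,
\[
\|P\mu+\dt\,D^*\xi\|_2^2\le\|\mu\|_2^2+\frac{\dt}{2\kappa}\|\xi\|_2^2 .
\]
\end{lem}

\begin{proof}
Let $\phi=P\mu+\dt\,D^*\xi$. Since $P^*1=1$, integrating \eqref{eq:key} gives $\|P\phi\|_2^2+2\kappa\dt\|D\phi\|_2^2\le\|\phi\|_2^2$. By the Cauchy-Schwarz inequality,
\[
\|\phi\|_2^2=\langle\mu,P\phi\rangle+\dt\langle\xi,D\phi\rangle\le\Big(\|\mu\|_2^2+\frac{\dt}{2\kappa}\|\xi\|_2^2\Big)^{1/2}\|\phi\|_2 .\qedhere
\]
\end{proof}

\begin{lem}[$L^\infty$ bound]\label{lm:sup}
Let $\beta=2\pi d^2M^2/\kappa$ and $R=2e^\beta\|m_0^c\|_\infty$. Then $\|\fp(v)\|_{\infty,\infty}\le R$ for every control $v$.
\end{lem}

\begin{proof}
Let $m=\fp(v)$. Iterating \eqref{eq:fp} gives Duhamel's formula
\[
m(t)=P^tm_0-\dt\sum_{n=1}^t\sum_{i=1}^dD_iP^{n-1}\big(m(t-n)\,v_i(t-n)\big),
\]
and \eqref{eq:var} gives $\|D_iP^{n-1}\phi\|_\infty\le(2\kappa n\dt)^{-1/2}\|\phi\|_\infty$. Therefore $Y=\max_te^{-\beta t\dt}\|m(t)\|_\infty$ satisfies
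\[
Y\le\|m_0\|_\infty+\frac{dM}{\sqrt{2\kappa}}\,Y\sum_{n\ge1}\dt\,\frac{e^{-\beta n\dt}}{\sqrt{n\dt}} .
\]
The sum is at most $\int_0^\infty e^{-\beta s}s^{-1/2}\,ds=\sqrt{\pi/\beta}$, because the integrand is decreasing. By the choice of $\beta$, we get $Y\le\|m_0^c\|_\infty+Y/2$, and the bound follows.
\end{proof}

\subsection{Proof of the two rates of convergence}

\begin{proof}[Proof of Theorems \ref{thm:sub} and \ref{thm:lin}]
We check \eqref{eq:S} with the constant \eqref{eq:K}. Given two controls $v$ and $\bar v$, let $m=\fp(v)$ and $\mu=m-\fp(\bar v)$. Then $\mu(0)=0$ and
\[
\mu(t+1)=P\mu(t)+\dt\,D^*\xi(t),\qquad\text{where }\xi=\mu\bar v+m(v-\bar v).
\]
Lemma \ref{lm:sup} gives $|\xi|^2\le2M^2\mu^2+2Rm|v-\bar v|^2$. By Lemma \ref{lm:energy},
\[
\|\mu(t+1)\|_2^2\le\Big(1+\frac{M^2\dt}{\kappa}\Big)\|\mu(t)\|_2^2+\frac{R\dt}{\kappa}\big\langle m(t),|v(t)-\bar v(t)|^2\big\rangle .
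\]
Iterating, and using $(1+M^2\dt/\kappa)^T\le e^{M^2/\kappa}$, we obtain
\[
\|\mu\|_{\infty,2}^2\le\frac{2R}{\alpha\kappa}\,e^{M^2/\kappa}\,\cE(v,\bar v)=K\,\cE(v,\bar v).
\]
Proposition \ref{prop:rates} and the inequality $\|\cdot\|_1\le\|\cdot\|_2$ now give the bounds on $\gamma_k$ and $\varepsilon_k$. Under Assumption \ref{ass:B}, Theorem \ref{thm:BLP} gives $\varepsilon_k^*\le C^*h^r+\varepsilon_k$.
\end{proof}

\subsection{Discussion of the constants}

If $KL\le1$, Step 4 of the proof of Proposition \ref{prop:rates} shows that the rule \eqref{eq:rule} always returns $\lambda_k=1$. The algorithm is then the plain best-response iteration, and each step at least halves the gap. By \eqref{eq:K}, this happens when $\sigma$ is large, and also when $L$ is small and $M$ stays bounded. These are the two regimes identified in \cite[Sec.~4.5]{LP}.

Our constants are not always smaller than those of \cite{LP}. In both analyses they grow exponentially with $M^2/\sigma$. Ours have a factor $d^2$ in the exponent and deteriorate as $\theta\to1$, since \eqref{eq:key} draws on the explicit part of the diffusion. Those of \cite{LP} deteriorate as $\theta\to1/2$. Also, under its additional assumptions, \cite{LP} obtains an $L^\infty$ bound that does not depend on $\sigma$, which Lemma \ref{lm:sup} does not provide.

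\section{Conclusion}

Both rates of the GFW algorithm follow from the stability inequality \eqref{eq:S}, which concerns only the linear Fokker-Planck scheme with bounded controls. That inequality holds uniformly in the mesh because the scheme is monotone, satisfies \eqref{eq:key}, and has a heat step that commutes with the gradient. The commutation relies on the uniform periodic grid and the constant diffusion coefficient. On other meshes, a substitute for the gradient bound used in Lemma \ref{lm:sup} would be needed.

\begin{thebibliography}{99}

\bibitem{ACC} Y.~Achdou, F.~Camilli and I.~Capuzzo-Dolcetta, Mean field games: convergence of a finite difference method, \emph{SIAM J. Numer. Anal.} 51 (2013), 2585--2612.

\bibitem{AC} Y.~Achdou and I.~Capuzzo-Dolcetta, Mean field games: numerical methods, \emph{SIAM J. Numer. Anal.} 48 (2010), 1136--1162.

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

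\bibitem{BLP} J.~F.~Bonnans, K.~Liu and L.~Pfeiffer, Error estimates of a theta-scheme for second-order mean field games, \emph{ESAIM Math. Model. Numer. Anal.} 57 (2023), 2493--2528. Numbering as in arXiv:2212.08128.

\bibitem{BLM} K.~Bredies, D.~A.~Lorenz and P.~Maass, A generalized conditional gradient method and its connection to an iterative shrinkage method, \emph{Comput. Optim. Appl.} 42 (2009), 173--193.

\bibitem{CH} P.~Cardaliaguet and S.~Hadikhanloo, Learning in mean field games: the fictitious play, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017), 569--591.

\bibitem{HRZ} Z.~Hao, M.~R\"ockner and X.~Zhang, Euler scheme for density dependent stochastic differential equations, arXiv:2007.15426, 2020.

\bibitem{HMC} M.~Huang, R.~P.~Malham\'e and P.~E.~Caines, Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006), 221--252.

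\bibitem{Jaggi} M.~Jaggi, Revisiting Frank-Wolfe: projection-free sparse convex optimization, \emph{Proc. 30th International Conference on Machine Learning} (2013), 427--435.

\bibitem{KKRT} B.~Klartag, G.~Kozma, P.~Ralli and P.~Tetali, Discrete curvature and abelian groups, \emph{Canad. J. Math.} 68 (2016), 655--674; arXiv:1501.00516.

\bibitem{KW} K.~Kunisch and D.~Walter, On fast convergence rates for generalized conditional gradient methods with backtracking stepsize, arXiv preprint, 2021.

\bibitem{LL} J.-M.~Lasry and P.-L.~Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007), 229--260.

\bibitem{LaP} P.~Lavigne and L.~Pfeiffer, Generalized conditional gradient and learning in potential mean field games, arXiv:2209.12772, 2022.

\bibitem{LP} K.~Liu and L.~Pfeiffer, A mesh-independent method for second-order potential mean field games, arXiv:2310.20041, 2023.

\bibitem{NS1} H.~Nakamura and N.~Saito, On the generalized conditional gradient method for mean field games with local coupling terms, arXiv:2601.18224, 2026.

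\bibitem{NS2} H.~Nakamura and N.~Saito, On the convergence rates of generalized conditional gradient method for fully discretized mean field games, arXiv:2602.11640, 2026.

\end{thebibliography}

\end{document}
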